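\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\intset}{\operatorname{int}}

\title{Indirect-adaptive Model Predictive Control\\ with Exponential Stability for Every Estimator:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

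\begin{document}
\maketitle

\begin{abstract}
We consider linear systems with polytopic uncertainty, controlled by inputs that keep a given polytope robustly invariant. Di Cairano's indirect-adaptive model predictive controller makes such systems input-to-state stable with respect to the parameter estimation error. We show that, whenever his design exists, a controller that also solves one quadratic program per step achieves exponential stability on the same polytope, for every estimator and for arbitrarily varying parameters. It needs no matrix inequality, terminal set, minimum horizon or delay of the estimate, and it allows an uncertain input matrix and additive disturbances. For constant parameters it is stabilizing if and only if each vertex system can be steered by such inputs from every vertex of the polytope into the interior. When this test fails, no controller that uses such inputs is stabilizing on the whole polytope. The test also certifies stability up to an explicit, sharp bound on the parameter speed. For constant parameters, no disturbance and suitable tuning, the cost is near-optimal when the estimate is accurate.
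\end{abstract}

\section{Introduction}

Model predictive control (MPC) ranks input sequences by means of a model, and a wrong model can make it choose badly. When the plant parameters are only known to lie in a polytope, one would like constraint satisfaction and stability to hold for all of them, so that the quality of identification affects performance alone.

Robust designs obtain stability from a certificate that covers all parameter values, such as a common gain or a contractive set~\cite{KBM96,BM08,NGOH13}. The adaptive tube methods in~\cite{LCA19,LCK21} add learning, and they too start from a robustly stabilizing gain. Two recent works dispense with that gain. Dey and Bhasin~\cite{DB26} treat the model error as an additive disturbance, assume terminal sets that are robust to it, and use set-membership and gradient estimators. K\"ohler~\cite{K26} covers nonlinear systems and tracking with a least-mean-square estimator and soft state constraints, for plants that are open-loop stable or have small uncertainty.

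The indirect-adaptive MPC (IAMPC) of Di Cairano~\cite{DC15} is the work closest to ours. It accepts any estimator, solves only quadratic programs (QPs), and enforces hard constraints on the whole maximal robust control invariant set $\CC$. It requires a feasible linear matrix inequality (LMI), a sufficiently long horizon, and a delay of the estimate by that horizon. Its main theorem gives input-to-state stability (ISS) with respect to the delayed estimation error. Fan and Di Cairano~\cite{FD16} added uncertain input matrices and asymptotic stability under small errors, and Di Cairano and Danielson~\cite{DD20} generalized the framework. ISS allows a large, persistent error to prevent convergence, and Example~\ref{ex:stuck} below shows that this does happen. In~\cite{DC15}, giving up robust stability is presented as the price of solving only QPs.

In this paper we show that this price need not be paid. Let $\CC$ be a robust control invariant polytope, and call an input admissible if it meets the input constraint and keeps the next state in $\CC$ for all parameter values. We construct an IAMPC with the following property, for any closed, shift-invariant class of parameter sequences. If admissible inputs can drive every state of $\CC$ to the origin when the entire parameter sequence is known in advance, then our controller is exponentially stabilizing on $\CC$, whatever estimates it receives. The converse also holds. The design of~\cite{DC15} implies this condition for arbitrary parameter variation, so the error term in its main theorem can be removed. For constant parameters the condition reduces to linear programs on the individual vertex systems, and it can hold when no common gain, contractive set, or solution of the LMI exists.

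The mechanism is to keep the input, when progress stalls, a fixed fraction away from the boundary of the set of admissible inputs. Such an input is a convex combination in which any other admissible input can be given a fixed weight. It therefore inherits a fixed share of the progress made by the best input for the unknown parameter.

Several ingredients are borrowed. These central points come from the Minkowski measure of symmetry~\cite{G63,BF08}, and our use of them resembles the comparison of a uniformly random policy with an arbitrary one~\cite{KMN99}. Steering vertices into the interior is the criterion of Gutman and Cwikel for a known plant~\cite{GC86}. Our bound on the length of the tests extends to controlled systems an argument on faces used for autonomous switched systems in~\cite{LW95,CHJ15}. Switching when a decay test fails is classical~\cite{FB86}, and the horizon estimate in the cost bound follows relaxed dynamic programming~\cite{GR08}.

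Section~\ref{sec:prelim} states the problem. Section~\ref{sec:central} compares central inputs with inputs that use parameter preview. Section~\ref{sec:interior} derives the tests and a contraction property. Section~\ref{sec:alg} assembles the controller and proves the main result, Theorem~\ref{th:main}, and the cost bound. Section~\ref{sec:ex} gives examples, including the proofs of sharpness, and Section~\ref{sec:concl} concludes.

{\em Notation:} $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean norm and the $1$-norm, $[x]_i$ is the $i$-th entry of $x$, $e_i$ is the $i$-th unit vector, $\one$ is the vector of ones, and a prime denotes transposition. Vector inequalities hold entrywise. Polytopes are convex and compact. $\Xi$ is the unit simplex of $\rr^\ell$ and $\EE=\{e_1,\ldots,e_\ell\}$. Juxtaposition of parameter sequences denotes concatenation, and $\emptyset$ is the empty sequence. The letter $c$ denotes positive constants that may change from line to line. They never depend on time, the initial state, or the realized parameters, estimates and disturbances.

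\section{Preliminaries and Problem Definition}\label{sec:prelim}

We use two classical facts.

\begin{result}[Hoffman~\cite{H52}]\label{res:hoffman}
For every matrix $G$ there is $h>0$ such that, whenever $\{v: Gv\le d\}$ is nonempty, its distance from any point $u$ is at most $h\|\max\{Gu-d,0\}\|$.
\end{result}

\begin{result}[Helly, see~\cite{R70}]\label{res:helly}
A family of compact convex subsets of $\rr^m$ has a common point if every subfamily of at most $m+1$ sets has one.
\end{result}

The plant, whose state $x\in\rr^n$ is measured and whose input is $u\in\rr^m$, is
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t),u(t),\bar\xi(t))+w(t),\qquad f(x,u,\xi)=\sum_{i=1}^{\ell}[\xi]_i(A_ix+B_iu),
\end{equation}
with constraints $x\in\XX$, $u\in\UU$. The parameter $\bar\xi(t)\in\Xi$ and the disturbance $w(t)\in\WW$ are unknown, and we let $\bar w=\sup_t\|w(t)\|$. The setting of~\cite{DC15} is $B_i=B$, $\WW=\{0\}$.

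\begin{definition}
A convex set $\CC\subseteq\XX$ is robust control invariant (RCI) if it is the projection onto $x$ of
\[
\CC_{xu}=\{(x,u)\in\CC\times\UU:\ A_ix+B_iu+w\in\CC\ \text{ for all } i \text{ and all } w\in\WW\}.
\]
\end{definition}

The next two assumptions hold throughout.

\begin{assumption}\label{ass:est}
The estimates $\xi(t)$ belong to $\Xi$ and are otherwise arbitrary.
\end{assumption}

\begin{assumption}\label{ass:sets}
$\UU$, $\WW$ and $\CC\subseteq\XX$ are polytopes, $\CC$ is RCI, $0\in\intset\UU$, and $0\in\WW\subset\intset\CC$.
\end{assumption}

Then $\CC_{xu}$ is a polytope with the origin in its interior, so $\CC_{xu}=\{(x,u):Fx+Gu\le\one\}$ for matrices $F,G$ with, say, $q$ rows. Let $\Psi(x)=\min\{r\ge0:x\in r\CC\}$. This function is convex, positively homogeneous and Lipschitz, and it lies between two positive multiples of $\|x\|$. Define
\[
\KK=\{(x,r):\Psi(x)\le r\},\qquad \DD(x,r)=\{u:Fx+Gu\le r\one\}.
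\]
Thus $u\in\DD(x,r)$ means $(x,u)\in r\CC_{xu}$, and $\DD(x,r)$ grows with the level $r$. For $(x,r)\in\KK$, scaling shows that $\DD(x,r)$ is a nonempty polytope and that
\begin{equation}\label{eq:basic}
\|(x,u)\|\le cr,\qquad \Psi(f(x,u,\xi))\le r\qquad\text{for all } u\in\DD(x,r),\ \xi\in\Xi.
\end{equation}

\begin{definition}
Given a finite or infinite sequence $\zeta=(\zeta_0,\zeta_1,\ldots)$ in $\Xi$, a trajectory is {\em $r$-admissible for $\zeta$} if $u_k\in\DD(x_k,r)$ and $x_{k+1}=f(x_k,u_k,\zeta_k)$ for all $k$. For $r=1$ we call it {\em admissible}.
\end{definition}

\begin{remark}\label{rem:safe}
If $\CC$ is the maximal RCI set, every causal controller that satisfies the constraints for all parameter and disturbance sequences has $(x(t),u(t))\in\CC_{xu}$. Indeed, from each state that it can reach, it has an input all of whose successors are again reachable. Hence all these states lie in $\CC$.
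\end{remark}

A {\em class} $\Sc$ is a nonempty set of infinite sequences in $\Xi$ that is closed under pointwise limits and under deletion of the first element. The main examples are
\[
\Sc_\nu=\{\zeta:\ \|\zeta_{k+1}-\zeta_k\|_1\le\nu\ \text{ for all }k\}.
\]
Here $\Sc_0$ consists of the constant sequences and $\Sc_2$ of all sequences.

The design in~\cite{DC15} uses an LMI and two set recursions to obtain $\CC$, a horizon $N$, a terminal set $\XX_N$ and a gain $\kappa(\xi)$ with these properties.\footnote{The recursion displayed in~\cite{DC15} for choosing $N$ restricts $(x,u)$ only to $\XX\times\UU$. The property stated and used there is (D1), with $\CC_{xu}$, and it is equivalent to feasibility of that paper's QP on $\CC$ for all predicted parameters. We understand the design in this sense.}
\begin{itemize}
\item[(D1)] For every $\zeta\in\Xi^N$, an admissible trajectory leads from each $x\in\CC$ to $\XX_N$.
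\item[(D2)] For every $\zeta\in\Sc_2$, the law $u_k=\kappa(\zeta_k)x_k$ generates from each $x\in\XX_N$ an admissible trajectory that converges to the origin.
\end{itemize}
The main theorem of~\cite{DC15} concludes feasibility, constraint satisfaction and, for constant $\bar\xi$, ISS in $\CC$ with respect to $\bar\xi-\xi(t-N)$. We ask for a bound in which the estimate does not appear.

\begin{problem}\label{prob}
Given a class $\Sc$, determine whether there is a controller, and if so construct one, that solves one QP per step and achieves the following for all $x(0)\in\CC$ and all estimates: $(i)$ the QP is always feasible and $(x(t),u(t))\in\CC_{xu}$, for every parameter and disturbance sequence; $(ii)$ there are $c>0$ and $\rho\in(0,1)$ such that, for all $\bar\xi\in\Sc$ and all disturbances,
\begin{equation}\label{eq:goal}
\|(x(t),u(t))\|\le c\,\rho^{\,t-t_0}\|x(t_0)\|+c\,\bar w,\qquad 0\le t_0\le t.
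\end{equation}
\end{problem}

\section{Central Inputs: Comparison with Parameter Preview}\label{sec:central}

\subsection{The margin achievable with preview}

We first record how admissible trajectories depend on their data.

\begin{lemma}\label{lem:track}
Let $\zeta,\hat\zeta\in\Xi^M$ and $(x_0,r),(\hat x_0,\hat r)\in\KK$. For each $r$-admissible trajectory for $\zeta$ from $x_0$, there is an $\hat r$-admissible trajectory for $\hat\zeta$ from $\hat x_0$ whose states and inputs differ from those of the first by at most
\[
c_M\Big(\|x_0-\hat x_0\|+|r-\hat r|+\max_{k<M}\|\zeta_k-\hat\zeta_k\|_1\|(x_k,u_k)\|\Big).
\]
The constant $c_M$ depends only on $M$, the plant and $\CC_{xu}$. If $(x_0,r)=(\hat x_0,\hat r)$, the first inputs coincide.
\end{lemma}
\begin{IEEEproof}
Let $\hat u_k$ be the point of $\DD(\hat x_k,\hat r)$ nearest to $u_k$. This set is nonempty at each step by~\eqref{eq:basic}. Result~\ref{res:hoffman} gives $\|\hat u_k-u_k\|\le c(\|\hat x_k-x_k\|+|\hat r-r|)$. Moreover,
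\[
\hat x_{k+1}-x_{k+1}=f(\hat x_k-x_k,\hat u_k-u_k,\hat\zeta_k)+\sum_i[\hat\zeta_k-\zeta_k]_i(A_ix_k+B_iu_k).
\]
The bound follows by induction on $k$.
\end{IEEEproof}

For $\zeta\in\Xi^M$ and $(x,r)\in\KK$, define the {\em margin}
\begin{equation}\label{eq:margin}
g_\zeta(x,r)=\max\{r-\Psi(x_M):\ \text{the trajectory is $r$-admissible for $\zeta$},\ x_0=x\}.
\end{equation}
This linear program measures how far inside $r\CC$ one can get when $\zeta$ is known. We have $g_\emptyset(x,r)=r-\Psi(x)$ and
\begin{equation}\label{eq:dp}
g_{\xi\zeta}(x,r)=\max_{v\in\DD(x,r)}g_\zeta(f(x,v,\xi),r).
\end{equation}
We also use an average of the margins of the vertex sequences,
\begin{equation}\label{eq:avg}
\bar g_\zeta=\sum_{\omega\in\EE^M}p_\zeta(\omega)\,g_\omega,\qquad p_\zeta(\omega)=\prod_{k=0}^{M-1}\zeta_k'\omega_k .
\end{equation}
The weights sum to one, and $\bar g_\emptyset=g_\emptyset$.

\begin{lemma}\label{lem:margin}
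The functions $g_\zeta$ and $\bar g_\zeta$ take values in $[0,r]$ and are concave, positively homogeneous and Lipschitz on $\KK$, with a constant that is uniform in $\zeta\in\Xi^M$. Furthermore, $g_\zeta(x,1)$ is continuous in $(x,\zeta)$, and it does not decrease when elements are appended to $\zeta$.
\end{lemma}
\begin{IEEEproof}
The range follows from~\eqref{eq:basic}. The constraints in~\eqref{eq:margin} define a convex cone in $(x,r)$ and the trajectory, and the objective is concave and positively homogeneous. Hence so is $g_\zeta$. Lemma~\ref{lem:track} and~\eqref{eq:basic} give both continuity statements. Averaging preserves these properties. Finally, a trajectory can be continued with an input in $\DD(x_M,\Psi(x_M))\subseteq\DD(x_M,r)$, which does not increase $\Psi$.
\end{IEEEproof}

\subsection{The margin achieved without preview}

Fix $\theta\in(0,1/(m+1)]$.

\begin{definition}
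For $(x,r)\in\KK$, an input $u$ is {\em central} if for every $v\in\DD(x,r)$ there is $\hat v\in\DD(x,r)$ with $u=\theta v+(1-\theta)\hat v$. The set of central inputs is denoted by $\DD_\theta(x,r)$.
\end{definition}

The next lemma collects known facts on the symmetry of convex sets~\cite{G63,BF08}. We include the short proof.

\begin{lemma}\label{lem:central}
For $(x,r)\in\KK$, $\DD_\theta(x,r)$ is a nonempty polytope contained in $\DD(x,r)$. With $d=r\one-Fx$, an input $u$ is central if and only if some $\Lambda\in\rr^{q\times q}$ with nonnegative entries satisfies
\begin{equation}\label{eq:farkas}
\Lambda G=-G,\qquad Gu+\theta\Lambda d\le(1-\theta)d .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\DD=\DD(x,r)$. The central inputs form the intersection of the sets $\theta v+(1-\theta)\DD\subseteq\DD$ over $v\in\DD$. Since $\theta\le1/(m+1)$, the average of $v_0,\ldots,v_m\in\DD$ lies in each of the $m+1$ corresponding sets. By Result~\ref{res:helly} the intersection is nonempty.

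Next, $u$ is central if and only if $(u-\theta v)/(1-\theta)\in\DD$ for all $v\in\DD$, that is,
\begin{equation}\label{eq:trim}
[Gu]_j\le(1-\theta)[d]_j+\theta\min_{v\in\DD}[Gv]_j,\qquad j=1,\ldots,q.
\end{equation}
By linear programming duality the minimum equals $\max\{-\lambda'd:\lambda\ge0,\ \lambda'G=-e_j'G\}$. Taking these multipliers as the rows of $\Lambda$ gives~\eqref{eq:farkas}.
\end{IEEEproof}

Once $x$ and $r$ are known, \eqref{eq:farkas} is linear in $(u,\Lambda)$ and can be placed in a QP. For $m=1$ no extra variables are needed: one removes the fraction $\theta$ from each end of the interval $\DD(x,r)$.

\begin{theorem}\label{th:compare}
Let $\varphi$ stand for either $g$ or $\bar g$. For all $(x,r)\in\KK$, $u\in\DD_\theta(x,r)$, $\xi\in\Xi$ and finite sequences $\zeta$,
\begin{equation}\label{eq:onestep}
\varphi_\zeta(f(x,u,\xi),r)\ge\theta\,\varphi_{\xi\zeta}(x,r).
\end{equation}
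Consequently, if $x(0)\in\CC$, $w=0$, $u(t)\in\DD_\theta(x(t),1)$ for $t<M$, and $\zeta=(\bar\xi(0),\ldots,\bar\xi(M-1))$, then
\begin{equation}\label{eq:compare}
1-\Psi(x(M))\ge\theta^M\max\{g_\zeta(x(0),1),\ \bar g_\zeta(x(0),1)\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $v$ attain the maximum in~\eqref{eq:dp}, and write $u=\theta v+(1-\theta)\hat v$ with $\hat v\in\DD(x,r)$. Since $f$ is affine in the input and $g_\zeta$ is concave and nonnegative,
\[
g_\zeta(f(x,u,\xi),r)\ge\theta g_\zeta(f(x,v,\xi),r)+(1-\theta)g_\zeta(f(x,\hat v,\xi),r)\ge\theta g_{\xi\zeta}(x,r).
\]
The same $u$ satisfies this for every $\xi$ and $\zeta$. Hence, for a vertex sequence $\omega$, concavity also gives
\[
g_\omega(f(x,u,\xi),r)\ge\sum_i[\xi]_i\,g_\omega(f(x,u,e_i),r)\ge\theta\sum_i[\xi]_i\,g_{e_i\omega}(x,r).
\]
Multiply by $p_\zeta(\omega)$ and sum over $\omega$. As $[\xi]_ip_\zeta(\omega)=p_{\xi\zeta}(e_i\omega)$, this is~\eqref{eq:onestep} for $\bar g$. Applying~\eqref{eq:onestep} $M$ times yields~\eqref{eq:compare}.
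\end{IEEEproof}

For $\theta=1/(m+1)$, no controller can guarantee a larger factor in~\eqref{eq:compare}, for any $m$ and $M$. This is shown in Example~\ref{ex:factor}.

\begin{remark}
In discrete time, gain-scheduled stabilizability does not imply robust stabilizability, see~\cite{BMS07}. The scalar system $A_{1,2}=\pm1$, $B_i=1$ is an example. Theorem~\ref{th:compare} is consistent with this because the controller with preview must also be admissible. In the example, with $\CC=[-1,1]$, the only admissible input at $x=1$ is $u=0$, so preview is of no help there.
\end{remark}

\section{The Interior Condition: Vertex Tests and Contraction}\label{sec:interior}

Theorem~\ref{th:compare} is useful when the margin is positive, which leads to the following condition.

\begin{definition}
$\CC$ satisfies the {\em interior condition} for a class $\Sc$ if, for each $x\in\CC$ and $\zeta\in\Sc$, some admissible trajectory for $\zeta$ from $x$ visits $\intset\CC$.
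\end{definition}

The time of the visit and the inputs may depend on $x$ and on all of $\zeta$.

\subsection{Finite tests}

Let $n_f$ be the number of nonempty proper faces of $\CC$. We say that the {\em vertex test} of length $M\ge1$ is passed if
\begin{equation}\label{eq:test}
g_\omega(x,1)>0\quad\text{for every vertex $x$ of $\CC$}
\end{equation}
holds for the $\ell$ constant sequences $\omega=(e_i,\ldots,e_i)\in\EE^M$. The {\em switching test} requires~\eqref{eq:test} for all $\omega\in\EE^M$.

\begin{theorem}\label{th:tests}
The interior condition holds for $\Sc_0$ if and only if the vertex test is passed for some $M$. In that case it holds for every $\Sc_\nu$ with $(M-1)\nu<2$. It holds for $\Sc_2$ if and only if the switching test is passed for some $M$. If either test is passed for some $M$, it is passed for $M=n_f$.
\end{theorem}
\begin{IEEEproof}
Suppose a test is passed, and let $\mu_0>0$ be the least margin found in it. By concavity, $g_\omega(x,1)\ge\mu_0$ on $\CC$ for each tested $\omega$. For the switching test this gives $\bar g_\zeta(x,1)\ge\mu_0$ for all $\zeta\in\Xi^M$.

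For the vertex test, let $\zeta$ consist of $M$ consecutive elements of a sequence in $\Sc_\nu$. At each step the decreases of the entries of $\zeta_k$ add up to $\|\zeta_{k+1}-\zeta_k\|_1/2\le\nu/2$. Therefore $\sum_i\min_k[\zeta_k]_i\ge1-(M-1)\nu/2$. Keeping only the constant sequences in~\eqref{eq:avg} and using Jensen's inequality,
\begin{equation}\label{eq:speed}
\bar g_\zeta(x,1)\ge\mu_0\sum_i\big(\min_k[\zeta_k]_i\big)^M\ge\mu_0\,\ell^{\,1-M}\Big(1-\frac{(M-1)\nu}{2}\Big)^M>0 .
\end{equation}
In both cases, by~\eqref{eq:compare}, central inputs reach $\intset\CC$ in $M$ steps.

Now suppose that a test of length $M=n_f$ fails, so $g_\omega(x_0,1)=0$ for a tested $\omega$ and some $x_0\in\CC$. We show that the corresponding interior condition fails, which completes the proof. Apply central inputs at level $1$ along $\omega$. By the last statement of Lemma~\ref{lem:margin}, all of $x_0,\ldots,x_M$ lie on the boundary of $\CC$. Two of them, $x_a$ and $x_b$ with $a<b$, then lie in the relative interior of the same proper face. Let $\pi=(\omega_a,\ldots,\omega_{b-1})$, and let $\pi^j$ be its $j$-fold repetition.

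We claim that $g_{\pi^j}(x_a,1)=0$ for all $j$. This holds for $j=0$. A nonnegative concave function that vanishes at a relative interior point of a face vanishes on the entire face. So if the claim holds for $j$, then~\eqref{eq:onestep} gives
\[
0=g_{\pi^j}(x_b,1)\ge\theta^{\,b-a}g_{\pi^{j+1}}(x_a,1),
\]
and it holds for $j+1$. Hence no admissible trajectory from $x_a$ for the periodic sequence $\pi\pi\cdots$ visits $\intset\CC$. This sequence belongs to $\Sc_2$, and it belongs to $\Sc_0$ when $\omega$ is constant.
\end{IEEEproof}

Thus, although the constant parameter ranges over all of $\Xi$, only the $\ell$ vertex systems have to be examined, each on its own. Example~\ref{ex:speed} shows that the condition $(M-1)\nu<2$ cannot be weakened.

\subsection{Shrinking the invariant set}

To turn margin into convergence, we let the level follow the state. Fix $\eta\in(0,1)$ and set
\begin{equation}\label{eq:level}
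r(t+1)=\max\big\{\Psi(x(t+1)),\ (1-\eta)r(t)+\eta\Psi(x(t+1))\big\}.
\end{equation}
This rule involves neither $M$ nor any margin.

\begin{lemma}\label{lem:contract}
Let the interior condition hold for $\Sc$. There are $c>0$ and $\rho_1\in(0,1)$ with the following property. If $\bar\xi\in\Sc$, $(x(t_1),r(t_1))\in\KK$, and inputs $u(\tau)\in\DD_\theta(x(\tau),r(\tau))$ are applied together with~\eqref{eq:level} for $t_1\le\tau<t$, then
\[
r(t)\le c\,\rho_1^{\,t-t_1}r(t_1)+c\,\bar w .
\]
\end{lemma}
\begin{IEEEproof}
The set $\CC\times\Sc$ is compact in the product topology. By Lemma~\ref{lem:margin}, its subsets on which $g_{(\zeta_0,\ldots,\zeta_{M-1})}(x,1)>0$ are open and increase with $M$. By the interior condition they cover it, so one of them equals it. Continuity and shift invariance then give $M\ge1$ and $\mu\in(0,1]$ such that, with $\varphi=g$,
\begin{equation}\label{eq:uniform}
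\varphi_\zeta(x,1)\ge\mu\quad\text{for all $x\in\CC$ and all windows $\zeta$ of length $M$ of sequences in $\Sc$.}
\end{equation}

Consider $M$ consecutive steps, with states $x_k$, levels $r_k$, inputs $u_k$ and parameters $\zeta_k$. The values that the next step would produce without disturbance are
\[
\hat x_{k+1}=f(x_k,u_k,\zeta_k),\qquad \hat r_{k+1}=(1-\eta)r_k+\eta\Psi(\hat x_{k+1})\le r_k,
\]
where we used~\eqref{eq:basic}. Both $(x_{k+1},r_{k+1})$ and $(\hat x_{k+1},\hat r_{k+1})$ lie in $\KK$, and they differ by at most $c\bar w$. In particular $r_{k+1}\le r_k+c\bar w$.

Put $a_k=\varphi_{(\zeta_k,\ldots,\zeta_{M-1})}(x_k,r_k)$. Homogeneity and~\eqref{eq:uniform} give $a_0\ge\mu r_0$. We have
\[
(\hat x_{k+1},\hat r_{k+1})=(1-\eta)(\hat x_{k+1},r_k)+\eta\,(\hat x_{k+1},\Psi(\hat x_{k+1})),
\]
with both pairs on the right in $\KK$. Concavity, nonnegativity, \eqref{eq:onestep} and the Lipschitz property therefore yield $a_{k+1}\ge(1-\eta)\theta a_k-c\bar w$. At the last step, \eqref{eq:onestep} gives
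\[
r_{M-1}-\hat r_M=\eta\,\varphi_\emptyset(\hat x_M,r_{M-1})\ge\eta\theta a_{M-1}.
\]
Combining these inequalities,
\begin{equation}\label{eq:rate}
r_M\le\rho_1^Mr_0+c\bar w,\qquad \rho_1^M=1-\eta(1-\eta)^{M-1}\theta^M\mu .
\end{equation}
Iterate this over blocks of $M$ steps, and use $r_{k+1}\le r_k+c\bar w$ in the last, incomplete block.
\end{IEEEproof}

The derivation of~\eqref{eq:rate} from~\eqref{eq:uniform} is equally valid for $\varphi=\bar g$. The tests thus provide explicit rates, with $\mu=\mu_0$ for the switching test and with $\mu$ given by~\eqref{eq:speed} for the vertex test.

\section{Guarded IAMPC: Complete Algorithm}\label{sec:alg}

Let $L(x,u)=x'Qx+u'Ru$ with $Q,R$ positive definite. At time $t$ the controller solves
\begin{subequations}\label{eq:qp}
\begin{align}
\min\quad&\sum_{k=0}^{N-1}L(x_{k|t},u_{k|t})\\
\text{s.t.}\quad&x_{k+1|t}=f(x_{k|t},u_{k|t},\xi(t)),\qquad x_{0|t}=x(t),\\
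&(x_{k|t},u_{k|t})\in\CC_{xu},\qquad k=0,\ldots,N-1,
\end{align}
\end{subequations}
with the current estimate, and applies the first optimal input. At {\em guarded} steps it adds the constraint
\begin{equation}\label{eq:guard}
u_{0|t}\in\DD_\theta(x(t),r(t)).
\end{equation}
By Lemma~\ref{lem:central} the problem is still a convex QP. The guard is used when $\Psi(x)$ has failed to halve within a waiting time $T$. Precisely, time is divided into cycles by the following rules, executed in this order.
\begin{enumerate}
\item If $t=0$ or $\Psi(x(t))\le b/2$, start a new cycle: set $s=t$ and $b=\Psi(x(t))$.
\item If $t<s+T$, solve~\eqref{eq:qp}.
\item If $t\ge s+T$, solve~\eqref{eq:qp}, \eqref{eq:guard}. Here $r(s+T)=\Psi(x(s+T))$, and the later levels of the cycle follow~\eqref{eq:level}.
\end{enumerate}
We call this controller the guarded IAMPC.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:est} and~\ref{ass:sets} hold. Choose any integers $N\ge1$, $T\ge0$, any $\theta\in(0,1/(m+1)]$ and any $\eta\in(0,1)$. From every $x(0)\in\CC$, and for all parameters, disturbances and estimates, the guarded IAMPC is always feasible and $(x(t),u(t))\in\CC_{xu}\subseteq\XX\times\UU$. Moreover, for every class $\Sc$ the following are equivalent.
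\begin{itemize}
\item[(a)] $\CC$ satisfies the interior condition for $\Sc$.
\item[(b)] For each $x\in\CC$ and $\zeta\in\Sc$, some admissible trajectory for $\zeta$ from $x$ converges to the origin.
\item[(c)] There are $c>0$ and $\rho\in(0,1)$ such that the guarded IAMPC satisfies~\eqref{eq:goal} for all $x(0)\in\CC$, all $\bar\xi\in\Sc$, all disturbances in $\WW$ and all estimates.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Suppose the state has been in $\CC$ up to time $t$. If $t$ is guarded, then $\Psi(x(t))\le r(t)\le1$ by~\eqref{eq:level}, so $\DD_\theta(x(t),r(t))$ is a nonempty subset of $\DD(x(t),1)$. In either mode there is thus an allowed first input. It can be continued to a feasible sequence because $\CC$ is RCI. The applied pair lies in $\CC_{xu}$, and convexity gives $x(t+1)\in\CC$. The first statement follows by induction.

Taking $w=0$ shows that (c) implies (b). Since $0\in\intset\CC$, (b) implies (a). We now assume (a) and prove (c).

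{\em One cycle.} At an unguarded step, any $\Psi(x(t))$-admissible trajectory for the estimate is feasible in~\eqref{eq:qp}. By~\eqref{eq:basic} its cost is at most $c\Psi(x(t))^2$. Hence $\|u(t)\|\le c\Psi(x(t))$ and $\Psi(x(t+1))\le c(\Psi(x(t))+\bar w)$. A cycle has at most $T$ such steps. Their states and inputs, and the first level $r(s+T)$ if it is reached, are therefore bounded by $c(b+\bar w)$. The remaining steps are covered by Lemma~\ref{lem:contract} and~\eqref{eq:basic}. So there is $c_1$ such that, at every time $t$ of a cycle with data $(s,b)$,
\begin{equation}\label{eq:cycle}
\max\{\Psi(x(t)),\|(x(t),u(t))\|\}\le c_1\big(\rho_1^{\,t-s}b+\bar w\big).
\end{equation}
Choose an integer $H\ge1$ with $c_1\rho_1^H\le1/4$. A cycle with $b\ge4c_1\bar w$ has at most $H$ steps. Otherwise~\eqref{eq:cycle} would give $\Psi(x(s+H))\le b/2$, and a new cycle would start at $s+H$.

{\em Several cycles.} Let $t_0\le t$ belong to the cycles numbered $j_0\le j$, with values $b_{j_0}$ and $b_j$. Rule 1 gives
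\[
b_j\le2^{-(j-j_0)}b_{j_0},\qquad b_{j_0}\le2\Psi(x(t_0)).
\]
If $b_j<4c_1\bar w$, the right side of~\eqref{eq:cycle} is at most $c\bar w$. Otherwise each of the cycles $j_0,\ldots,j$ has at most $H$ steps. Then $t-t_0<(j-j_0+1)H$, and so $b_j\le4\cdot2^{-(t-t_0)/H}\Psi(x(t_0))$. In both cases~\eqref{eq:cycle} gives~\eqref{eq:goal} with $\rho=2^{-1/H}$.
\end{IEEEproof}

Any solution of Problem~\ref{prob} yields (b). The problem is therefore solvable exactly under the interior condition, and then the guarded IAMPC solves it. The controller does not need to know $\Sc$. The relation to~\cite{DC15} is as follows.

\begin{corollary}\label{cor:source}
$(i)$ If (D1) and (D2) hold, the guarded IAMPC satisfies~\eqref{eq:goal} on $\CC$ for all estimates and arbitrarily varying parameters.

$(ii)$ Suppose that, for $w=0$ and every constant parameter, some controller keeps $(x,u)$ in $\CC_{xu}$ and is ISS in $\CC$ with respect to the estimation error. Then the vertex test is passed for some $M\le n_f$, and the guarded IAMPC satisfies~\eqref{eq:goal} for all estimates on each class $\Sc_\nu$ with $(M-1)\nu<2$.
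\end{corollary}
\begin{IEEEproof}
Concatenating the trajectories in (D1) and (D2) gives (b) for $\Sc_2$, which proves $(i)$. For $(ii)$, supply the given controller with the exact parameter. This gives (b), hence (a), for $\Sc_0$. Now apply Theorems~\ref{th:tests} and~\ref{th:main}.
\end{IEEEproof}

\begin{remark}\label{rem:modular}
The proof of~\eqref{eq:goal} uses only that guarded inputs are central, and that unguarded ones satisfy $(x,u)\in\CC_{xu}$ and $\|u\|\le c\|x\|$. The controller of~\cite{DC15} has the latter two properties, since its optimal cost is quadratically bounded near the origin and $\UU$ is compact. One may thus keep that controller, project its input onto $\DD_\theta$ at guarded steps, and again obtain~\eqref{eq:goal}.
\end{remark}

\subsection{Comments on the role of the estimator}

Stability no longer depends on the estimator, but the cost does. In this subsection the vertex test is passed, $\bar\xi$ is constant, $w=0$, and $\tilde\xi(t)=\bar\xi-\xi(t)$. Let $J^*(x,\xi)$ be the infimum of $\sum_{k\ge0}L(x_k,u_k)$ over the admissible trajectories from $x$ for the known constant parameter $\xi$. Theorem~\ref{th:main}, applied with any one tuning, provides $\gamma>1$ such that $J^*(x,\xi)\le\gamma x'Qx$ on $\CC\times\Xi$. Define
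\[
\eps_N=(\gamma-1)^2(1-1/\gamma)^{N-2}.
\]

\begin{theorem}\label{th:cost}
Let the vertex test be passed, let $\bar\xi$ be constant and $w=0$. There is $T_0$ such that, for all $T\ge T_0$ and all $N\ge2$ with $\eps_N\le1/4$, the guarded IAMPC satisfies
\begin{equation}\label{eq:cost}
\sum_{t\ge0}L(x(t),u(t))\le\Big(\frac1{1-\eps_N}+c\sum_{t\ge0}\rho^{2t}\|\tilde\xi(t)\|_1\Big)J^*(x(0),\bar\xi).
\end{equation}
Moreover, there are $\delta>0$ and $H$ such that no step is guarded if $\|\tilde\xi(t)\|_1\le\delta$ for all $t$, and no step from $t_1+H$ on is guarded if $\|\tilde\xi(t)\|_1\le\delta$ for all $t\ge t_1$. The constants $c$, $\rho<1$, $\delta$, $H$ may depend on the tuning, but not on $x(0)\in\CC$, $\bar\xi$ or the estimates.
\end{theorem}
\begin{IEEEproof}
Let $V_N(x,\xi)$ be the optimal value of~\eqref{eq:qp}, and write $V_N(x)=V_N(x,\bar\xi)$. For every horizon, $x'Qx\le V_N(x,\xi)\le J^*(x,\xi)\le\gamma x'Qx$.

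Let $L_0,\ldots,L_{N-2}$ be the stage costs of an optimal trajectory for $V_{N-1}(y)$, and let $S_k=\sum_{j\ge k}L_j$. Tails of optimal trajectories are optimal, so $S_k\le\gamma L_k$ and $S_{k+1}\le(1-1/\gamma)S_k$. Thus $L_{N-2}\le(1-1/\gamma)^{N-2}V_{N-1}(y)$. Replacing the last stage by two optimal stages adds at most $(\gamma-1)L_{N-2}$. Hence
\begin{equation}\label{eq:horizon}
V_N(y)\le\Big(1+\frac{\eps_N}{\gamma-1}\Big)V_{N-1}(y),\qquad y\in\CC.
\end{equation}

Consider an unguarded step from $x$ to $x^+$, with input $u$ and estimate $\xi$. The optimal trajectory for $\xi$ has $\|(x_k,u_k)\|\le c\|x\|$. Lemma~\ref{lem:track} turns it into an admissible trajectory for $\bar\xi$ with the same first input, and changes the cost by at most $c\|\tilde\xi\|_1\|x\|^2$. The same holds with $\xi$ and $\bar\xi$ exchanged. Therefore
\[
L(x,u)+V_{N-1}(x^+)\le V_N(x,\xi)+c\|\tilde\xi\|_1\|x\|^2\le V_N(x)+2c\|\tilde\xi\|_1\|x\|^2 .
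\]
Using~\eqref{eq:horizon} and $V_N(x)-L(x,u)\le(\gamma-1)L(x,u)$, we obtain $c_2>0$ with
\begin{equation}\label{eq:decrease}
V_N(x^+)\le V_N(x)-(1-\eps_N)L(x,u)+c_2\|\tilde\xi\|_1\|x\|^2 .
\end{equation}

Let $\delta=\lambda_{\min}(Q)/(4c_2)$. If $\|\tilde\xi\|_1\le\delta$, then~\eqref{eq:decrease} gives $V_N(x^+)\le(1-\frac1{2\gamma})V_N(x)$. Take $\alpha_1,\alpha_2>0$ with $\alpha_1\Psi(x)^2\le x'Qx\le\alpha_2\Psi(x)^2$, and choose $T_0$ so that
\[
\gamma\,\frac{\alpha_2}{\alpha_1}\Big(1-\frac1{2\gamma}\Big)^{T_0}\le\frac14 .
\]
Then $T_0$ unguarded steps with errors at most $\delta$ halve $\Psi$, so a cycle with such errors ends before it is guarded. Since $\bar w=0$, every cycle has at most $H$ steps, with $H$ as in the proof of Theorem~\ref{th:main}. Both statements on guarded steps follow.

Finally, let $t_2\le\infty$ be the first time at which $\|\tilde\xi(t)\|_1>\delta$. No earlier step is guarded, so we may sum~\eqref{eq:decrease} over $t<t_2$. If $t_2<\infty$, then by~\eqref{eq:goal} the cost from $t_2$ on is at most $c\|x(t_2)\|^2\le(c/\delta)\|\tilde\xi(t_2)\|_1\|x(t_2)\|^2$. The total cost is thus at most
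\[
\frac{V_N(x(0))}{1-\eps_N}+c\sum_{t\ge0}\|\tilde\xi(t)\|_1\|x(t)\|^2 .
\]
Now use $V_N\le J^*$ and $\|x(t)\|^2\le c\rho^{2t}\|x(0)\|^2\le c\rho^{2t}J^*(x(0),\bar\xi)$.
\end{IEEEproof}

With an accurate estimate the controller is therefore an ordinary MPC with constraint set $\CC_{xu}$. The benchmark $J^*$ is restricted to admissible trajectories. A controller that relies on the parameter being constant in order to discard parameter values, as in~\cite{LCA19,DB26}, is not subject to this restriction.

\subsection{Comments on sets that fail the interior condition}

The condition can fail on the maximal RCI set, for instance when input saturation leaves an equilibrium on the boundary. If it holds on a smaller set, such as a robustly contractive one, we can still obtain convergence in every case in which admissible inputs with preview obtain it.

\begin{corollary}\label{cor:domain}
Let $w=0$, and let $\CC_0\subseteq\CC$ satisfy Assumption~\ref{ass:sets} and the interior condition for $\Sc$. Apply inputs in $\DD_\theta(x(t),1)$ until the first time $t_1$ with $x(t_1)\in\intset\CC$. Then run the guarded IAMPC on $\CC_\eps=(1-\eps)\CC+\eps\CC_0$, where $\eps=1-\Psi(x(t_1))$. For all $x(0)\in\CC$, $\bar\xi\in\Sc$ and all estimates, the resulting trajectory is admissible. It converges to the origin if and only if some admissible trajectory for $\bar\xi$ from $x(0)$ does, and this is always so for $x(0)\in\intset\CC$.
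\end{corollary}
\begin{IEEEproof}
We have $\CC_0\subseteq\CC_\eps\subseteq\CC$ and $x(t_1)\in(1-\eps)\CC\subseteq\CC_\eps$. Combining admissible pairs for $\CC$ and $\CC_0$ with weights $1-\eps$ and $\eps$ gives admissible pairs for $\CC_\eps$. So $\CC_\eps$ satisfies Assumption~\ref{ass:sets}. It also satisfies the interior condition, because a combined trajectory is in $\intset\CC_\eps$ when its second component is in $\intset\CC_0$. Pairs admissible for $\CC_\eps$ are admissible for $\CC$, so the closed-loop trajectory is admissible. By Theorem~\ref{th:main} it converges whenever $t_1<\infty$. If any admissible trajectory converges, then $g_\zeta(x(0),1)>0$ for some initial segment $\zeta$ of $\bar\xi$, and~\eqref{eq:compare} gives $t_1<\infty$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

All three examples have $\WW=\{0\}$ and are computed exactly.

\begin{example}[ISS without convergence]\label{ex:stuck}
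Let $A_1=3/4$, $A_2=-3/4$, $B_i=Q=R=1$ and $\XX=\UU=\CC=[-1,1]$. Then $\CC_{xu}=\{|x|\le1,\ |u|+3|x|/4\le1\}$. The gains $K_i=-A_i$ and terminal weights $P_i=2$ solve the LMI of~\cite{DC15}, because $2>1+9/16$. That design is completed by $\XX_N=[-2/3,2/3]$ and $N=1$.

Let $\bar\xi=e_1$ while the estimate stays at $e_2$. For $x\in[0,1]$ the controller of~\cite{DC15} minimizes $u^2+2(u-3x/4)^2$ and returns $u=\min\{x/2,1-3x/4\}$. The closed loop is $x^+=\min\{5x/4,1\}$. The origin is unstable, and every positive state ends at $1$.

At a guarded step, in contrast, $|u|\le(1-2\theta)(r-3|x|/4)$. This gives $|x^+|\le(1-\theta/2)r$ and $r^+\le(1-\eta\theta/2)r$ for all parameters and estimates.
\end{example}

\begin{example}[The speed bound is sharp]\label{ex:speed}
Let $n=\ell=M\ge2$, $B_i=0$ and $A_i=\Pi(I-e_ie_i')$, where $\Pi e_k=e_{k+1}$ with indices modulo $M$. Let $\CC=\XX$ be the unit ball of the $1$-norm, which is RCI. Since $A_i^M=0$, the vertex test of length $M$ is passed. So~\eqref{eq:goal} holds on $\Sc_\nu$ for every $\nu<2/(M-1)$.

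Now let $x(0)=e_1$, and let $\bar\xi(t)$ be uniform on the indices other than $t+1$. Then $\|\bar\xi(t+1)-\bar\xi(t)\|_1=2/(M-1)$, and $x(t)=e_{t+1}$ for all $t$. The bound on $\nu$ therefore cannot be relaxed. The same trajectory rules out a robustly stabilizing gain, a contractive set and a solution of the LMI of~\cite{DC15}. Hence the vertex test is strictly weaker than the hypotheses of~\cite{DC15}.
\end{example}

\begin{example}[The factor $(m+1)^{-M}$ is sharp]\label{ex:factor}
Given $m,M\ge1$, let $\ell=m+1$ and $x=(y,z)\in\rr\times\rr^M$. In every vertex system $z$ is shifted, with $[z^+]_1=0$ and $[z^+]_{k+1}=[z]_k$. In vertex systems $i\le m$ let $y^+=[u]_i$, and in the last one let
\[
y^+=y+\sigma(z)-\one'u,\qquad \sigma(z)=(m-1)[z]_1+m\sum_{k\ge2}[z]_k .
\]
Take $\UU=[-1,1]^m$ and $\CC=\XX=\{|y|\le1,\ \|z\|_1\le1\}$. Choosing an admissible input amounts to choosing $m+1$ possible successors of $y$ in $[-1,1]$ with sum $y+\sigma(z)$. As $|\sigma(z)|\le m$, the set $\CC$ is RCI.

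If the active vertex is known, one can achieve $|y^+|\le\max\{0,|y|+|\sigma(z)|-m\}$. Then $|y|$ never increases, and it becomes zero after any step with $|\sigma(z)|\le m-1$. Such a step occurs at $t=0$ if $z(0)=\pm e_1$, and at $t=M-1$ if $z(0)=\pm e_k$ with $k\ge2$. So every vertex of $\CC$ can be steered to the origin along every $\omega\in\EE^M$. By concavity, $\bar g_\zeta(x,1)=1$ for all $x\in\CC$ and $\zeta\in\Xi^M$.

Now let $\bar\xi=\one/(m+1)$ and $x(0)=(1,e_1)$. Whatever the input, $y^+=(y+\sigma(z))/(m+1)$. This gives $1-y(t)=(m+1)^{-t}$ for $1\le t\le M$, and $z(M)=0$. Every controller thus has $1-\Psi(x(M))=(m+1)^{-M}$, which is equality in~\eqref{eq:compare} for $\theta=1/(m+1)$.
\end{example}

\section{Conclusions and Future Work}\label{sec:concl}

Among controllers that keep a polytope robustly invariant, knowledge of the parameter is not needed to stabilize the whole polytope. If this can be done with full preview, then a QP-based IAMPC does it exponentially with any estimator. This removes the estimation error from the stability bound of~\cite{DC15}, and replaces the design hypotheses made there by a necessary and sufficient condition. For constant and for arbitrarily varying parameters, the condition is decided by finitely many linear programs.

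The guaranteed rate~\eqref{eq:rate} can be slow when $M$ is large. We have shown that the $M$-step factor in~\eqref{eq:compare} is optimal, but not that the asymptotic rate is. Other open questions are output feedback, invariant sets that are not polytopes, and tests that avoid enumerating the vertices of $\CC$.

\end{document}
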